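\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage{natbib}
\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Conj}[Def]{Conjecture}
\newtheorem{As}[Def]{Assumptions}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SSm}{\mathbb{S}^m}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\mun}{\widehat{\mu}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Universal Law for Large Finite Sample Smeariness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The size of \emph{finite sample smeariness} (FSS) is the largest factor, over all sample sizes, by which the variance of sample Fr\'echet means exceeds its Euclidean value. Examples of arbitrary size are known. We determine how often the size is large and what FSS then looks like. On every closed Riemannian manifold, for a distribution drawn from a Dirichlet process with positive continuous base density, the size exceeds $K$ with probability asymptotic to $cK^{-1/2}$, where $0<c<\infty$. The same law holds for many other priors, including random densities on spheres. Conditionally on large size, the entire modulation curve, rescaled by the height and position of its peak, converges to one explicit curve. This curve does not depend on the manifold, its dimension or the prior. The asymptotic modulation stays bounded in probability. Hence large FSS is typically transient: it is caused by a distant competitor of the mean, and not by the flatness of the Fr\'echet function that underlies smeariness.
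\end{abstract}

\section{Introduction}

On a compact manifold, sample Fr\'echet means \citep{F48} can fluctuate much more than the variance of the data suggests. Under \emph{smeariness} their rate is slower than $n^{-1/2}$ \citep{HH15,EH19}. Under \emph{finite sample smeariness} (FSS) the rate is classical, but the \emph{modulation} $\fm_n$, the ratio of their variance to its Euclidean value, exceeds one \citep{Pennec19,HEH20}. \cite{EHH21} proved that FSS affects all nondegenerate, nonsmeary, rotationally symmetric distributions on spheres of dimension at least two. For densities, under regularity assumptions, \cite{Pal26} removed the symmetry. What matters for inference is the size $\sup_n\fm_n$ of the effect, which \cite{Eltzner22} estimated to be far above $10$ in more than $5\%$ of $151$ paleomagnetic data sets.

Two sources of large size are known. The constructions of \cite{EHH21} and \cite{TEH21} make the Hessian of the Fr\'echet function small, so that $\lim_n\fm_n$ is large. On the other hand, \cite{HEH26} give worst case lower bounds near distributions with several means. \cite{HL26} show that such distributions are dense, although adding an atom at almost any location makes the mean unique. These results do not tell how frequent large FSS is, which source accounts for it, or what its modulation curve looks like.

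We answer these three questions for random distributions on an arbitrary closed manifold (Theorem \ref{Th:main}). Size above $K$ has probability $(c+o(1))K^{-1/2}$, and the first source contributes a vanishing fraction of it. Given large size, the modulation curve has a peak at some $n_*$ and, uniformly in $n$,
$$\frac{\fm_n}{\fm_{n_*}}\approx\frac{n}{n_*}\,\frac{\Phi\big(-z_*\sqrt{n/n_*}\big)}{\Phi(-z_*)}\,,\qquad z_*\approx1.19\,,$$
where $\Phi$ is the standard normal distribution function. At the peak the sample mean is grossly wrong with probability about $11.7\%$, which the asymptotic covariance does not reveal. No assumption is made on curvature or on the cut locus. On the way we determine, up to constant factors, the size of FSS of every distribution that dominates a multiple of the volume.

The link between quadratic growth of Fr\'echet functions and parametric rates is well known \citep{Schoetz19,ALP20}, and our version uses the offset processes of \cite{LRS15}. The geometric part adapts contact set and Jacobian estimates of \cite{Cabre97} and \cite{CMS01}. Following geodesics until they stop minimizing is the method of characteristics for Hamilton--Jacobi equations, cf.\ \cite{BDR11}.

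\section{Finite Sample Smeariness of Random Distributions}

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m\ge1$, with distance $d$, diameter $D$, volume element $dx$ and sectional curvatures at least $-k\le0$. The letter $C$ stands for constants depending only on $M$. For independent $X,X_1,\ldots,X_n$ with distribution $P$ put
$$F(p)=F_P(p)=\EE[d(X,p)^2]\,,\qquad F_n(p)=\frac1n\sum_{j=1}^nd(X_j,p)^2\,.$$
The minimizers of $F$ are the \emph{means} of $P$. By $\mun$ we denote a minimizer of $F_n$, selected by a fixed measurable, possibly randomized, rule.

\begin{Def}
Let $P$ have a unique mean $\mu$ and let $V=F(\mu)>0$. With $V_n=\EE[d(\mun,\mu)^2]$, the \emph{modulation}, the \emph{size} and the \emph{asymptotic size} are
$$\fm_n=\frac{nV_n}{V}\,,\qquad S=\sup_n\fm_n\,,\qquad L=\limsup_{n\to\infty}\fm_n\,.$$
The \emph{peak} $n_*$ is the least $n$ with $\fm_n=S$, if there is one. The \emph{gross error probability} is $\fp_n=\Prb\{d(\mun,\mu)>n^{-1/4}\}$. The \emph{margins} are
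$$\lambda_r=\inf_{0<d(p,\mu)\le r}\frac{F(p)-F(\mu)}{d(p,\mu)^2}\,,\qquad\lambda=\lambda_D\,.$$
For point masses put $\fm_n=1$. If the mean is not unique put $\lambda=0$, $S=L=\infty$.
\end{Def}

In the terminology of \cite{EHH21}, FSS means $1<S<\infty$ and smeariness means $S=\infty$. To ask how often $S$ is large, we draw $P$ from a prior $\Pi$.

\begin{As}\label{As:prior}
With a probability measure $\Lambda$ on the distributions $Q$ on $M$, one of the following holds.
\begin{itemize}
\item[(A)] \emph{A random atom.} $P=P_{x,t}:=(1-t)Q+t\delta_x$, where $(Q,t,x)$ has the law $b(Q,t)\,a(x)\,\Lambda(dQ)\,dt\,dx$, $t\in(0,1)$. Here $a$ is a continuous probability density on $M$, $b\ge0$ is measurable and $1/t$ has finite expectation.

We call $\Pi$ \emph{rich} if $a,b>0$, $\Lambda$ has full support in the weak topology, and $\Lambda$-almost every $Q$ has support $M$.
\item[(B)] \emph{A random first harmonic.} $M=\SSm\subset\RR^{m+1}$ and $P=P_\theta:=Q+c_m^{-1}\theta^Tx\,dx$, where $c_m>0$ is given by $\int d(p,x)^2x\,dx=-c_mp$. The pair $(Q,\theta)$ has the law $b(Q,\theta)\,\Lambda(dQ)\,d\theta$. Here $b(Q,\cdot)$ is continuous on $\RR^{m+1}$ and vanishes unless $P_\theta\ge0$, and $\int\sup_\theta b(Q,\theta)\,\Lambda(dQ)<\infty$.

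We call $\Pi$ \emph{rich} if, with positive $\Lambda$-probability, $b(Q,\theta)>0$ at some $\theta$ for which the set of means of $P_\theta$ is disconnected.
\end{itemize}
\end{As}

Richness is only needed for the positivity of a constant. Otherwise $Q$ is arbitrary; it may be a fixed smeary distribution, for instance.

\emph{Every Dirichlet process} $\Pi$ with continuous base density $a>0$ and concentration $\vartheta>0$ is a rich prior of type (A). We use standard properties, see \cite{GV17}. Write $P=\sum_iW_i\delta_{x_i}$ and $s(P)=\sum_iW_i^2$. Splitting off the $i$-th atom with probability $W_i$ gives the law $\vartheta(1-t)^{\vartheta-1}a(x)\Pi(dQ)\,dt\,dx$. Splitting it off with probability $W_i^2/s(P)$ instead gives $\Lambda=\Pi$, which has the required supports, and
$$b(Q,t)=\frac{\vartheta\,t(1-t)^{\vartheta-1}}{t^2+(1-t)^2s(Q)}>0\,.$$
Now $1/t$ has the same expectation as $1/s(P)\le(\max_iW_i)^{-2}$. This is finite, since $\max_iW_i<\eta\le1/4$ forces the first three stick-breaking fractions below $2\eta$, which has probability $O(\eta^3)$.

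Type (B) includes random smooth densities. The uniform distribution on the equator has the two poles as its means, because $\arccos^2$ is strictly convex. Hence every smooth positive density $Q$ that is weakly close to it and symmetric about the equator has a disconnected set of means. Such a $Q$ gives a rich prior if $b(Q,0)>0$.

We use the following known facts.
\begin{itemize}
\item[(F1)] The functions $d(\cdot,x)^2$, and hence all $F_P$, are uniformly semiconcave. If a sum of semiconcave functions is minimal at $p$, then each is differentiable at $p$. In particular $\lambda_r\le C$.
\item[(F2)] $d^2$ is smooth near $(p,x)$ if $p\notin\Cut(x)$. If $p\in\Cut(x)$, no smooth function touches $d(\cdot,x)^2$ from below at $p$ \citep[Proposition 2.5]{CMS01}. So by (F1) no mean lies in the cut locus of an atom, cf.\ \cite{LB14}.
\item[(F3)] A semiconcave $f$ has a Hessian at almost every point, both as a second order Taylor term and as the derivative of $\nabla f$ \citep[Theorem 14.1]{Villani09}.
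\item[(F4)] For a locally semiconcave function of $m+1$ variables, the points where the superdifferential has dimension at least two form a countably $(m-1)$-rectifiable set \citep{AAC92}. Its Hausdorff measure $\mathcal H^m$ is thus zero.
\end{itemize}

\section{What Makes Finite Sample Smeariness Large?}

The size is governed by the global margin, while any local margin controls the asymptotic size.

\begin{Th}\label{Th:margin}
Let $P$ have a unique mean and $V>0$.
\begin{itemize}
\item[(i)] For all $n$ and $r>0$ we have $n\,\EE[d(\mun,\mu)^2;\,d(\mun,\mu)\le r]\le CV\lambda_r^{-2}$. Moreover, $S\le C\lambda^{-2}$ and $L\le C\lambda_r^{-2}$.
\item[(ii)] If $P\ge\eta\,dx$ with $\eta>0$, then $S\ge c_\eta\lambda^{-2}$, where $c_\eta>0$ depends only on $M$ and $\eta$.
\end{itemize}
\end{Th}

\begin{proof}
Put $G(p)=(F-F_n)(p)-(F-F_n)(\mu)$ and $e_p(x)=d(x,p)^2-d(\mu,p)^2$. Let $B$ be a closed ball about $\mu$ and $\ell$ a function such that $|e_p(x)-e_{p'}(x)|\le\ell(x)d(p,p')$ for $p,p'\in B$, $x\in M$. We may always take $B=M$, $\ell=4D$. With independent random signs $\epsilon_j$ let
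$$R(p)=\frac1n\sum_j\epsilon_j(e_p-e_\mu)(X_j)\,,\qquad s^2=\frac1{n^2}\sum_j\ell(X_j)^2\,,$$
and let $R_\rho$ be the supremum of $|R(p)|$ over $p\in B$ with $d(p,\mu)\le\rho$. Given the sample, $R$ has sub-Gaussian increments for the metric $s\,d$. A ball of radius $\rho$ is covered by $C(\rho/\rho')^m$ balls of radius $\rho'\le\rho$. Hence chaining gives $\EE_\epsilon R_\rho^4\le Cs^4\rho^4$, and symmetrization gives
\begin{equation}\label{eq:chain}
\EE\sup_{d(p,\mu)\le\rho}|G(p)|^4\le C\rho^4n^{-2}\,,
\end{equation}
see \citet[Sections 2.2 and 2.3]{VW96}. This also holds with any other point in place of $\mu$. For $\alpha>0$ and $\rho_j=2^js/\alpha$, the inequality $(y-y')_+\le y^4/y'^3$ for $y'>0$ yields, if $s>0$,
$$\sup_{p\in B}\big(2R(p)-\alpha d(p,\mu)^2\big)\le2R_{\rho_0}+\sum_{j\ge1}\frac{(2R_{\rho_j})^4}{(\alpha\rho_{j-1}^2)^3}\,.$$
The right hand side has conditional expectation at most $Cs^2/\alpha$. Symmetrizing again,
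\begin{equation}\label{eq:offset}
\EE\sup_{p\in B}\big(G(p)-\alpha d(p,\mu)^2\big)\le\frac{C\,\EE[\ell(X)^2]}{n\alpha}\,.
\end{equation}

(i) We have $F(\mun)-F(\mu)\le G(\mun)$. If $B$ has radius at most $r$, then (\ref{eq:offset}) with $\alpha=\lambda_r/2$ therefore gives
$$n\,\EE[d(\mun,\mu)^2;\,\mun\in B]\le C\lambda_r^{-2}\,\EE[\ell(X)^2]\,.$$
Fix $r_0>0$ below the convexity radius and below half the injectivity radius. If $V\ge r_0^2/8$, radius $r$ and $\ell=4D$ prove the first claim. Otherwise take radius $\min\{r,r_0\}$. Then $\ell(x)=Cd(x,\mu)$ is admissible: for $d(x,\mu)\le r_0$ the mixed second derivatives of $d^2$ are bounded, and for other $x$ the bound $4D$ suffices. It remains to treat the event $d(\mun,\mu)>r_0$. Since $d(\mun,\mu)\le\sqrt{F_n(\mun)}+\sqrt{F_n(\mu)}\le2\sqrt{F_n(\mu)}$, it implies $F_n(\mu)-V>r_0^2/8$. By Chebyshev's inequality it has probability at most $CV/n$, which is enough because $\lambda_r\le C$.

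The choice $r=D$ bounds $S$. If $F-F(\mu)\ge\gamma>0$ outside the ball of radius $r$, then (\ref{eq:chain}) gives
\begin{equation}\label{eq:far}
\Prb\{d(\mun,\mu)>r\}\le Cn^{-2}\gamma^{-4}\,.
\end{equation}
Such a $\gamma$ exists by uniqueness of the mean, and the bound on $L$ follows.

(ii) Let $\lambda'>\lambda$ and choose $q$ with $\rho=d(q,\mu)>0$ and $F(q)-F(\mu)\le\lambda'\rho^2$. The function $Y=(d(\cdot,q)^2-d(\cdot,\mu)^2)/\rho$ is bounded by $2D$. As $\mu\ne q$ vary, these functions and their limits $-2\langle\log_\mu(\cdot),v\rangle$, $|v|=1$, form a compact subset of $L^2(dx)$ that contains no constant. So $\Var[Y(X)]\ge\eta/C$, and by H\"older's inequality
$$\EE[G(q)_+]=\tfrac12\EE|G(q)|\ge\frac{\EE[G(q)^2]^{3/2}}{2\,\EE[G(q)^4]^{1/2}}\ge\frac{c_1\rho}{\sqrt n}$$
with $c_1=c_1(M,\eta)>0$. Further, $G(\mun)\ge(F_n(\mu)-F_n(q))_+\ge G(q)_+-\lambda'\rho^2$, whereas optimizing $\alpha$ in (\ref{eq:offset}) gives $\EE[G(\mun)]\le C\sqrt{V_n/n}$. Thus
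$$C\sqrt{nV_n}\ge c_1\rho\sqrt n-\lambda'\rho^2n\,.$$
If $y=c_1/(2\lambda'\rho)\ge1$, take $n=\lfloor y^2\rfloor$. The right hand side is then at least $c_1^2/(8\lambda')$, and $V\le D^2$. If $y<1$, then $\lambda'>c_1/(2D)$ and $S\ge\fm_1=1$ suffices. Let $\lambda'\downarrow\lambda$.\qed
\end{proof}

The margin can be small because $F$ is flat at $\mu$, or because a distant point nearly ties with $\mu$. In the second case we can compute the whole modulation curve. Let $z_*\approx1.19$ be the maximizer of the strictly log-concave function $z^2\Phi(-z)$, $z>0$, and put
$$\psi(u)=u\,\frac{\Phi(-z_*\sqrt u)}{\Phi(-z_*)}\,,\qquad u>0\,.$$
Then $\psi$ tends to zero at $0$ and $\infty$, and has its only maximum at $\psi(1)=1$.

\begin{Def}\label{Def:tie}
A family $(P_h)_{0\le h\le h_0}$ with Fr\'echet functions $F^h$ \emph{leaves a tie} if $P_h\to P_0$ weakly as $h\to0$ and
\begin{itemize}
\item[(T1)] $P_0$ has exactly two means $p$ and $q$;
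\item[(T2)] for some $\kappa,\lambda',r>0$ and all $h$, the difference $F^h(z)-F^h(p)$ is at least $\kappa h\,d(z,p)^2$ for all $z$, and at least $\lambda'd(z,p)^2$ for $d(z,p)\le r$;
\item[(T3)] $g_h=(F^h-F^0)/h$ is uniformly bounded and, as $h\to0$, converges uniformly near $p$ and $q$ to a continuous function $g$.
\end{itemize}
In this case $\delta:=g(q)-g(p)\ge\kappa\,d(p,q)^2>0$. With $X\sim P_0$ we put
$$\sigma^2=\Var\big[d(X,q)^2-d(X,p)^2\big]\,,\qquad\beta=z_*\sqrt{\Phi(-z_*)}\;\frac{d(p,q)\,\sigma}{\delta\sqrt{F^0(p)}}\,.$$
\end{Def}

\begin{Th}\label{Th:tie}
If $(P_h)$ leaves a tie, then $h^2S(P_h)\to\beta^2$ as $h\to0$, and $L(P_h)$ stays bounded. If $\beta>0$, then $n_*$ exists for small $h>0$ and, for every $u>0$,
\begin{equation}\label{eq:shape}
\sup_n\Big|\frac{\fm_n}{S}-\psi\Big(\frac n{n_*}\Big)\Big|\to0\,,\qquad\big|\fp_{\lceil un_*\rceil}-\Phi(-z_*\sqrt u)\big|\to0\,.
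\end{equation}
\end{Th}

\begin{proof}
For $h>0$ the unique mean is $p$, and $L\le C/\lambda'^2$ by Theorem \ref{Th:margin}. We claim that
\begin{equation}\label{eq:curve}
\sup_n\;nh^2\,\Big|V_n-d(p,q)^2\,\Phi\big(-\delta h\sqrt n/\sigma\big)\Big|\to0\,,
\end{equation}
where the last factor is zero if $\sigma=0$. It suffices to consider sequences $h\to0$ and $n=n(h)$ with $nh^2\to v\in[0,\infty]$. The case $v=0$ is trivial, as $V_n\le D^2$. If $v=\infty$, then (T2), Theorem \ref{Th:margin}(i) and (\ref{eq:far}) give
$$nh^2V_n\le\frac{Ch^2}{\lambda'^2}+\frac{C}{nh^2\kappa^4r^8}\to0\,,$$
and the Gaussian term tends to zero as well.

Let $0<v<\infty$. With $Z_n=\sqrt n(F_n-F^h)$, the sample mean minimizes
$$\sqrt n\big(F^0(z)-F^0(p)\big)+h\sqrt n\,g_h(z)+Z_n(z)\,.$$
The first term is nonnegative, vanishes at $p$ and $q$, and tends to infinity uniformly outside every neighborhood of $\{p,q\}$. By (T3) and (\ref{eq:chain}), the other two are uniformly bounded in probability and asymptotically equicontinuous at $p$ and $q$. Hence $\mun$ approaches $\{p,q\}$ in probability. The minima over small fixed closed balls about $p$ and $q$ are
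$$\sqrt v\,g(p)+Z_n(p)+o_\Prb(1)\quad\mbox{and}\quad\sqrt v\,g(q)+Z_n(q)+o_\Prb(1)\,.$$
By Lindeberg's theorem $Z_n(q)-Z_n(p)$ converges in law to $\mathcal N(0,\sigma^2)$. As $\delta\sqrt v>0$, the probability that $\mun$ lies in the ball about $q$ tends to $\Phi(-\delta\sqrt v/\sigma)$. This proves (\ref{eq:curve}). Also $\fp_n$ has this limit, since $\Prb\{n^{-1/4}<d(\mun,p)\le r\}=O(n^{-1/2})$ by Theorem \ref{Th:margin}(i).

Now $V\to F^0(p)>0$. If $\sigma=0$, then (\ref{eq:curve}) gives $h^2S\to0$. Otherwise it reads
$$\sup_n\big|h^2\fm_n-\beta^2\psi(nh^2/v_*)\big|\to0\,,\qquad v_*=z_*^2\sigma^2/\delta^2\,.$$
Thus $h^2S\to\beta^2$, the supremum is attained for small $h$, and $n_*h^2\to v_*$. Since $\psi$ is uniformly continuous in $\log u$, (\ref{eq:shape}) follows.\qed
\end{proof}

\section{How Rare is Large Finite Sample Smeariness?}

We now decompose the family $P_{x,t}$ into curves along which the mean is constant. Fix $Q$ and let $f=F_Q$. Throughout, $\tau=(1-t)/t$ and $\tau'=(1-t')/t'$. The Fr\'echet function of $P_{x,t}$ is $(1-t)H_{x,\tau}$, where
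$$H_{x,\tau}=f+d(\cdot,x)^2/\tau\,.$$
Suppose that $p$ is a mean of $P_{x,t}$. By (F1) and (F2), $f$ is differentiable at $p$, $x\notin\Cut(p)$, and
$$x=x_p(t):=\gamma_p(\tau)\,,\qquad\gamma_p(\tau)=\exp_p\big(\tau\nabla f(p)/2\big)\,,$$
where $\gamma_p$ is minimizing on $[0,\tau]$. Write $P_p^t=P_{x_p(t),t}$, with Fr\'echet function $F_p^t$. Let $A_t$ be the compact set of points that are a mean of $P_{x,t}$ for some $x$. Then $p\mapsto x_p(t)$ maps $A_t$ onto $M$. The next lemma is related to the extendable geodesics of \cite{ALP20}.

\begin{Lem}\label{Lem:growth}
There is $\kappa\in(0,1]$, depending only on $M$ and equal to $1$ if $k=0$, such that for $0<t'<t<1$, $p\in A_{t'}$, $z\in M$ and $\alpha=(t-t')/(1-t')$,
$$F_p^t(z)-F_p^t(p)\ge(1-\alpha)\big(F_p^{t'}(z)-F_p^{t'}(p)\big)+\kappa\alpha\,d(z,p)^2\,.$$
\end{Lem}

\begin{proof}
Put $s=\tau/\tau'$, so that $\alpha=t(1-s)$. Let $x=x_p(t)$, $y=x_p(t')$, $l=d(p,y)$ and $\rho=d(z,x)$. Then $x$ lies on the minimizing geodesic from $p$ to $y$, at distance $sl$ from $p$. Let $\phi$ be the angle at $x$ between minimizing geodesics to $z$ and $p$, arbitrary if $\rho l=0$. Toponogov's hinge comparison and the law of cosines in curvature $-k$ give
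\begin{align*}
d(z,y)^2&\le\big(\rho+(1-s)l\big)^2-2c_0\,\rho(1-s)l\,(1-\cos\phi)\,,\\
d(z,p)^2&\le(\rho-sl)^2+2c_0^{-1}\rho sl\,(1-\cos\phi)\,.
\end{align*}
Here $c_0=1$ if $k=0$. For $k>0$ some $c_0(k,D)\in(0,1]$ works, because $\sinh(\sqrt k\,\xi)/\xi$ and the derivative of $\cosh(\sqrt k\,\xi)$ with respect to $\xi^2$ lie between positive constants for $0<\xi\le2D$. Hence
\begin{align*}
\Delta&:=\rho^2-s^2l^2-s\big(d(z,y)^2-l^2\big)\\
&\ge(1-s)\big((\rho-sl)^2+2c_0\,\rho sl(1-\cos\phi)\big)\ge c_0^2(1-s)\,d(z,p)^2\,.
\end{align*}
The left hand side of the assertion exceeds the first term on its right by $t\Delta$. Take $\kappa=c_0^2$.\qed
\end{proof}

Consequently $A_t=\{p:t_*(p)\le t\}$ for a Borel function $t_*:M\to[0,1]$. For $t>t_*(p)$, the point $p$ is the unique mean of $P_p^t$ and
\begin{equation}\label{eq:raymargin}
\lambda(P_p^t)\ge\kappa\,\big(t-t_*(p)\big)\,.
\end{equation}
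In particular $p\mapsto x_p(t)$ is injective on $\{t_*<t\}$. Wherever $f$ has a Hessian, this map has a differential, given by the Jacobi fields along $\gamma_p$ with initial values $v$ and initial derivatives $\Hess f(p)v/2$. Its determinant $J(p,t)$ in a parallel frame is smooth in $t$.

\begin{Lem}\label{Lem:jac}
The map $p\mapsto x_p(t)$ is Lipschitz on $A_t$. Let $f$ have a Hessian at $p$. In the range $t\ge t_*(p)$ we have $0\le J(p,t)\le Ct^{-m}$, and $J(p,t)>0$ if and only if $\Hess F_p^t(p)$ is positive definite. In this range $\tau^{-N}J(p,t)$ is nonincreasing in $\tau$, where $N=m(1+\sqrt kD)$.
\end{Lem}

\begin{proof}
Work in a chart. At $p\in A_t$, semiconcavity of $f$ bounds $f(z)-f(p)-df(p)(z-p)$ above by $C|z-p|^2$. Minimality of $p$ and semiconcavity of $d(\cdot,x)^2$ bound it below by $-C|z-p|^2/\tau$. Apply these bounds at nearby $p,p'\in A_t$, for $|z-p'|\le|p-p'|$. This gives $|df(p)-df(p')|\le C(1+1/\tau)|p-p'|$, and the first claim follows.

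With $x=x_p(t)$ we have $\exp_z(-\nabla_zd(z,x)^2/2)=x$ for $z$ near $p$, and
$$x_z(t)=\exp_z\big(-\nabla_zd(z,x)^2/2+\nabla F_p^t(z)/(2t)\big)\,.$$
Differentiating at $z=p$, as in \citet[Proposition 4.1]{CMS01}, yields
$$J(p,t)=\det\big((d\exp_p)_{\log_px}\big)\,\det\big(\Hess F_p^t(p)/(2t)\big)\,.$$
The first factor lies in $(0,C]$, and $0\le\Hess F_p^t(p)\le C$.

By (\ref{eq:raymargin}), $J>0$ for $t>t_*(p)$. There $y=\partial_\tau\log J$, which is finite at $\tau=0$, satisfies the Riccati inequality $y'+y^2/m\le mk|\gamma_p'|^2$ \citep[Chapter 14]{Villani09}. With $\omega=\sqrt k|\gamma_p'|$, comparison gives $y\le m\omega\coth(\omega\tau)$, read as $m/\tau$ if $\omega=0$. As $\tau|\gamma_p'|\le D$, we get $y\le m(1+\omega\tau)/\tau\le N/\tau$.\qed
\end{proof}

\citet[Theorem D]{HL26} show that $P_{x,t}$ has a unique mean for almost every $x$. We obtain a quantitative form of this, uniform in $Q$.

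\begin{Th}\label{Th:weak}
For every distribution $Q$, every $t\in(0,1)$ and all $\eps,K>0$,
$$\frac{\vol\{x:\lambda(P_{x,t})<\eps\}}{\vol(M)}\le\frac{N\eps}{\kappa t}\,,\qquad\vol\{x:S(P_{x,t})>K\}\le\frac{C}{t\sqrt K}\,.$$
Under nonnegative curvature, in particular on spheres, $N/\kappa=m$.
\end{Th}

\begin{proof}
We may assume $s:=1-\eps/(\kappa t)>0$. Define $t'$ by $\tau'=\tau/s$. By Lemma \ref{Lem:growth}, $p\mapsto x_p(t)$ is injective on $A_{t'}$ and $\lambda(P_{x,t})\ge\eps$ for $x$ in its image. By the area formula and Lemma \ref{Lem:jac}, this image has volume
$$\int_{A_{t'}}J(p,t)\,dp\ge s^N\int_{A_{t'}}J(p,t')\,dp\ge s^N\vol(M)\,.$$
Now use $1-s^N\le N(1-s)$, and Theorem \ref{Th:margin}(i) for the second claim.\qed
\end{proof}

For exact asymptotics we need to know how the curves $t\mapsto P_p^t$ start.

\begin{Lem}\label{Lem:tie}
For almost every $p$ with $0<t_*=t_*(p)<1$ and $J(p,t_*)>0$, the family $h\mapsto P_p^{t_*+h}$ leaves a tie.
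\end{Lem}

\begin{proof}
Let $T=(1-t_*)/t_*$, $x=\gamma_p(T)$ and $H=H_{x,T}$. By Lemma \ref{Lem:jac}, $H$ has a positive definite Hessian at $p$. Together with Lemma \ref{Lem:growth} this gives (T2). Property (T3) holds because $x_p(t)$ is smooth in $t$, while $d^2$ is Lipschitz and, by (F2), smooth near $(z,x)$ for every minimizer $z$ of $H$. It remains to show (T1).

Suppose that $p$ is the only minimizer of $H$. As $x\notin\Cut(p)$, for $\tau'$ slightly above $T$ the difference $H_{\gamma_p(\tau'),\tau'}-H$ is smooth near $p$ and has a critical point at $p$. As $\tau'\downarrow T$ it tends to zero uniformly on $M$, and in $C^2$ on a fixed neighborhood of $p$. So $p$ remains a minimizer for some $\tau'>T$, contradicting the definition of $t_*$.

The function $(x,\tau)\mapsto\min_zH_{x,\tau}(z)$ is locally semiconcave. Every minimizer $z$ provides the supergradient $(-2v,-|v|^2)$ with $v=\log_x(z)/\tau$. No three points of a paraboloid are collinear. By (F4), the set $\Sigma$ of pairs $(x,\tau)$ with at least three minimizers therefore has $\mathcal H^m(\Sigma)=0$.

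To pull this back, cover the points $p$ in question by countably many sets of the following kind. There are an integer $i$ and small convex balls $U,U'$, with $d^2$ smooth near the closure of $U\times U'$, such that for each $p$ in the set we have $p\in U$, $x\in U'$, $T\in[1/i,i]$ and $H(z)-H(p)\ge d(z,p)^2/i$ on $U$. Let $p'$ be another point of the same set, with data $x',T',H'$. As $H'(p')\le H'(p)$,
$$\frac{d(p,p')^2}{i}\le(H-H')(p')-(H-H')(p)\le C'\big(d(x,x')+|T-T'|\big)\,d(p,p')\,,$$
where $C'$ depends only on $U,U',i$. So $p\mapsto(x,T)$ has a Lipschitz inverse on each set, and the preimage of $\Sigma$ is a null set.\qed
\end{proof}

The last lemma ensures that ties do occur. Its second step resembles the argument with two-jets in the theory of tight immersions \citep{Kuiper70}.

\begin{Lem}\label{Lem:local}
Every $M$ carries a distribution $Q_0$ whose Fr\'echet function has a strict local minimum that is not global.
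\end{Lem}

\begin{proof}
Let $U$ be the uniform distribution and $\eta>0$ small. Some distribution $P_1=(1-\eta)R+\eta U$ has two means $p\ne q$, by a classical obstruction, cf.\ \cite{HL26}. Indeed, otherwise the mean would be continuous in the distribution $R$. For $R=\delta_x$ it lies within $D\sqrt{\eta/(1-\eta)}$ of $x$, so as a function of $x$ it is homotopic to the identity. Deforming $\delta_x$ linearly into $U$ would contract $M$, which is impossible.

There is a point $y\in\Cut(q)\setminus\Cut(p)$. If $p\in\Cut(q)$, take $y=p$. Otherwise extend the minimizing geodesic from $q$ through $p$ up to its cut point $y$. Then $p$ is an interior point of a minimizing geodesic from $y$, so $y\notin\Cut(p)$.

By (F2), the continuous function $\chi=d(q,\cdot)^2-d(p,\cdot)^2$ is thus not smooth on $O=M\setminus\Cut(p)$. The first and second partial derivatives of $z\mapsto d(z,x)^2$ at $z=p$ are finitely many smooth functions of $x\in O$, so $\chi$ is not in their span. Hence there is a continuous $\varphi$ with compact support in $O$ that is orthogonal to all of them and has $\int\chi\varphi\,dx<0$. Scale it so that $P_1+\varphi\,dx\ge0$. The function $\Gamma(z)=\int d(z,x)^2\varphi(x)\,dx$ satisfies
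$$\Gamma(z)-\Gamma(p)=O\big(d(z,p)^3\big)\,,\qquad\Gamma(q)<\Gamma(p)\,.$$
For small $\eps>0$, the function $F_{P_1}+\Gamma+\eps\,d(\cdot,p)^2$ therefore has a strict local minimum at $p$ and a smaller value at $q$. Normalize $P_1+\varphi\,dx+\eps\delta_p$.\qed
\end{proof}

\section{Universality of Large Finite Sample Smeariness}

\begin{Th}\label{Th:main}
Under Assumptions \ref{As:prior} there is $c\in[0,\infty)$ such that, as $K\to\infty$,
$$\Pi\{S>K\}=\frac{c+o(1)}{\sqrt K}\,,\qquad\Pi\{L>K\}=\frac{o(1)}{\sqrt K}\,.$$
If $\Pi$ is rich, then $c>0$. Whenever $c>0$, the following hold under $\Pi(\,\cdot\mid S>K)$ as $K\to\infty$.
\begin{itemize}
\item[(i)] The asymptotic size $L$ is bounded in probability.
\item[(ii)] The peak $n_*$ exists with probability tending to one, and
$$\sup_{n\ge1}\Big|\frac{\fm_n}{\fm_{n_*}}-\psi\Big(\frac n{n_*}\Big)\Big|\to0\quad\mbox{in probability.}$$
\item[(iii)] For every $u>0$, $\fp_{\lceil un_*\rceil}\to\Phi(-z_*\sqrt u)$ in probability.
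\end{itemize}
\end{Th}

\begin{proof}
Fix $u,\eta>0$ and numbers $R_K\to\infty$. Let $E_K$ be the event that $S>K$ and, in addition, $L>R_K$, or $n_*$ does not exist, or one of the two quantities in (\ref{eq:shape}) exceeds $\eta$. Apart from positivity of $c$, all claims follow from
\begin{equation}\label{eq:goal}
\sqrt K\,\Pi\{S>K\}\to c\,,\qquad\sqrt K\,\Pi(E_K)\to0\,.
\end{equation}
For the tail of $L$ take $R_K=K$ and use $L\le S$. For (i) use that $R_K$ may grow arbitrarily slowly.

\emph{Step 1: priors composed of curves.} Consider a finite measure $\Pi'$ of the form
\begin{equation}\label{eq:rays}
\Pi'(E)=\int_M\int_0^\infty\mathbf 1\{P_{p,h}\in E\}\,w(p,h)\,dh\,dp\,.
\end{equation}
Assume that $w\ge0$ is bounded and that $\lambda(P_{p,h})\ge\kappa h$ wherever $w>0$, with $\kappa=\kappa(M)>0$. For almost every $p$, assume that $w(p,\cdot)$ is continuous at $0$, and that $h\mapsto P_{p,h}$ leaves a tie, with constant $\beta(p)$, if $w(p,0)>0$.

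Substitute $h=v/\sqrt K$. By Theorem \ref{Th:margin}(i), $S>K$ forces $v\le C$, so
\begin{equation}\label{eq:dom}
\sqrt K\,\Pi'\{S>K\}=\int_M\int_0^C\mathbf 1\{h^2S(P_{p,h})>v^2\}\,w(p,h)\,dv\,dp\le C\sup w\,.
\end{equation}
If $w(p,0)=0$, the integrand tends to zero. Otherwise, by Theorem \ref{Th:tie}, it tends to $\mathbf 1\{v<\beta(p)\}\,w(p,0)$ for $0<v\ne\beta(p)$, and for these $v$ we have $P_{p,h}\notin E_K$ for large $K$. Dominated convergence gives (\ref{eq:goal}) for $\Pi'$, with the constant
\begin{equation}\label{eq:const}
\int_{\{w(p,0)>0\}}\beta(p)\,w(p,0)\,dp\,.
\end{equation}
Since $\lambda<\eps$ forces $h<\eps/\kappa$, we also have
\begin{equation}\label{eq:pos}
\limsup_{\eps\to0}\;\eps^{-1}\,\Pi'\{\lambda<\eps\}\le\kappa^{-1}\int_Mw(p,0)\,dp\,.
\end{equation}

\emph{Step 2: type (A).} Fix $Q$. For a function $b\ge0$ on $(0,1)$ let $\Pi_b$ be the image of $a(x)b(t)\,dx\,dt$ under $(x,t)\mapsto P_{x,t}$. First let $b$ be continuous with compact support. For all but countably many $t$, the set $\{t_*=t\}$ is null, and by Lemma \ref{Lem:jac} so is its image under $p\mapsto x_p(t)$. The area formula therefore puts $\Pi_b$ in the form (\ref{eq:rays}), with
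$$P_{p,h}=P_p^t\,,\qquad w(p,h)=a(x_p(t))\,b(t)\,J(p,t)\,,\qquad t=t_*(p)+h\,,$$
and $w=0$ if $t\notin(0,1)$. The assumptions of Step 1 hold by (\ref{eq:raymargin}) and Lemmas \ref{Lem:jac} and \ref{Lem:tie}. The constant (\ref{eq:const}) equals $\int b\,d\nu_Q$, where $\nu_Q$ is the image under $t_*$ of the measure $\beta(p)\,a(x_p(t_*))\,J(p,t_*)\,dp$ on $\{0<t_*<1,\ J(p,t_*)>0\}$.

For every measurable $b\ge0$ and every $K$, Theorem \ref{Th:weak} gives
$$\sqrt K\,\Pi_b\{S>K\}\le C\,\sup a\int_0^1b(t)\,\frac{dt}t\,.$$
Hence $\nu_Q\le C\sup a\;dt/t$. Approximation in $L^1(dt/t)$ now extends (\ref{eq:goal}), with constant $\int b\,d\nu_Q$, to all $b\ge0$ in that space. The same bound permits dominated convergence in $Q$, as $1/t$ has finite expectation. This proves (\ref{eq:goal}) with
$$c=\iint b(Q,t)\,\nu_Q(dt)\,\Lambda(dQ)\,.$$

\emph{Step 3: positivity for type (A).} Take $Q_0$ from Lemma \ref{Lem:local}, and let $p_0$ be the only minimizer of $F_{Q_0}$ on a closed ball of radius $r$ about $p_0$, but not a global one. Let $Q$ lie in a small weak neighborhood of $Q_0$, and let $d(x,p_0)<r/8$. On the annulus $r/2\le d(\cdot,p_0)\le r$, both $F_Q$ and $d(\cdot,x)^2$ exceed their values at $p_0$. So no $P_{x,t}$ has a mean there.

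There is $t_1\in(0,1/2)$, independent of $x$, such that all means lie outside the annulus for $t\le t_1$, and all lie in the ball it encloses for $t\ge1-t_1$. The sets of $t$ with a mean on either side are closed. Hence for some $t_0(x)\in[t_1,1-t_1]$ there are means on both sides. The Fr\'echet function changes by at most $D^2|t-t_0|$, so
$$\lambda(P_{x,t})\le8D^2r^{-2}\,|t-t_0(x)|\,.$$
Choose a continuous $b$ with compact support that equals $1$ near $[t_1,1-t_1]$. As $a>0$, the left hand side of (\ref{eq:pos}) is positive for $\Pi_b$. So $0<t_*<1$ and $J(p,t_*)>0$ on a set of positive volume.

If $Q$ has support $M$, then $\sigma>0$ at every tie, because $d(\cdot,q)^2-d(\cdot,p)^2$ is continuous and not constant. Thus $\beta>0$ and $\nu_Q\ne0$. For rich $\Pi$ this holds with positive $\Lambda$-probability, and $c>0$.

\emph{Step 4: type (B).} Fix $Q$ and let $f=F_Q$. The Fr\'echet function of $P_\theta$ is $F_\theta(z)=f(z)-\theta^Tz$, and $P_\theta\ge0$ forces $|\theta|\le C$. If $p$ minimizes $F_\theta$, then $f$ is differentiable at $p$ and $\theta=\theta_p(s):=\nabla f(p)+sp$ for some $s\in\RR$. We have
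$$F_{\theta_p(s)}(z)-F_{\theta_p(s)}(p)=f(z)-f(p)-\nabla f(p)^Tz+s\,(1-p^Tz)$$
and $1-p^Tz\ge2d(z,p)^2/\pi^2$. So $p$ is a minimizer exactly for $s\ge s_*(p)$, where $s_*(p)\in(-\infty,\infty]$, and at $s=s_*(p)+h$ the margin is at least $2h/\pi^2$.

By the first paragraph of the proof of Lemma \ref{Lem:jac}, the map $(p,s)\mapsto\theta_p(s)$ is Lipschitz on $\{s\ge s_*(p),\,|s|\le C\}$. Its image contains the support of $b(Q,\cdot)$. It is injective off the graph of $s_*$, which is a null set. Its Jacobian is
$$J(p,s)=\det\big(\Hess f(p)+s\,\mathrm{Id}\big)=\det\Hess F_{\theta_p(s)}(p)\in[0,C]\,.$$
This gives (\ref{eq:rays}) with $w(p,h)=b(Q,\theta_p(s))J(p,s)$ at $s=s_*(p)+h$, and $w=0$ if $s_*(p)=\infty$.

Let $w(p,0)>0$. Then (T2) follows from the displayed formulas, and (T3) holds with $g(z)=-p^Tz$. For (T1) we argue as in Lemma \ref{Lem:tie}. If $p$ were the only minimizer at $s_*(p)$, it would remain a minimizer for slightly smaller $s$. The concave function $\theta\mapsto\min F_\theta$ has the supergradient $-z$ for each minimizer $z$, and no three points of a sphere are collinear. So three minimizers occur only on an $\mathcal H^m$-null set of $\theta$. Its preimage under $p\mapsto\theta_p(s_*(p))$ is null, since on each of countably many sets we have $d(p,p')^2/i\le|\theta-\theta'|\,d(p,p')$, where $\theta,\theta'$ are the images of $p,p'$. Thus Step 1 applies, and (\ref{eq:dom}) permits integration over $Q$.

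Finally, let $b(Q,\theta_0)>0$ and let the set of means of $P_{\theta_0}$ be disconnected. Cover it by open sets $O_1,O_2$ at positive distance, containing means $p$ and $q$ respectively. Take $\zeta>0$ small and then $\theta'$ close to $\theta_0$. Along the segment from $\theta'+\zeta p$ to $\theta'+\zeta q$ all means lie in $O_1\cup O_2$, at first only in $O_1$ and at the end only in $O_2$. As in Step 3, each such segment has a point with means in both sets, and $\lambda$ is at most a constant times the distance to this point. By Fubini's theorem the left hand side of (\ref{eq:pos}) is positive. Moreover, if $b(Q,\theta)>0$, then $P_{\tilde\theta}\ge0$ for all $\tilde\theta$ near $\theta$, so $P_\theta$ has full support. Hence $\beta>0$ in (\ref{eq:const}), and $c>0$ for rich $\Pi$.\qed
\end{proof}

Part (ii) bears on the two types of FSS distinguished by \cite{EHH21}, who conjecture that the modulation cannot return to $1$ on spheres of dimension at least two. Whether or not it does, a typical large modulation curve falls back to a vanishing fraction of its peak, on every manifold.

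Part (iii) bears on testing. Since $V_n\le4V$, we have $n_*\ge S/4\to\infty$. At $n=\lceil un_*\rceil$, a confidence region that stays within distance $n^{-1/4}$ of $\mun$ misses $\mu$ with probability at least $\Phi(-z_*\sqrt u)-o(1)$. By (i) this includes Wald regions computed from the true asymptotic covariance. The bound is about $11.7\%$ at the peak and approaches $50\%$ for small $u$.

Some richness is needed for $c>0$. For uniform $Q$ in (B), all $P_\theta$ are rotationally symmetric, the only tie is at $\theta=0$, and $c=0$. This shows how symmetric families can miss the typical behavior.

We have not determined the exact tail of $L$. Heuristically, a least Hessian eigenvalue below $\eps$ costs a factor $\eps$ for the length of the range of $h$, and a second factor $\eps$ from $J$. For smooth Fr\'echet functions, global minimality also confines a cubic coefficient to $O(\sqrt\eps)$. The same count appears for random potentials in \cite{GC03}. With $L\approx\eps^{-2}$ it suggests the following.

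\begin{Conj}
Let $P$ have a random density on $\SSm$ that is bounded below and bounded in every $C^j$ norm by deterministic positive constants. Let its nonconstant spherical harmonic coefficients be independent, with smooth densities that are positive at zero. Then $K^{5/4}\,\Pi\{L>K\}$ has a positive finite limit.
\end{Conj}

\end{document}
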